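# THE PRICE OF A SINGLE CONFIDENCE SCORE UNDER DISTRIBUTION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective predictors rank inputs by one confidence score and move a threshold to meet different risk targets. Without shift, Chow's rule shows that this design loses nothing. Under worst-case shift, the best selectors for different targets need not be nested. For losses in $[0,1]$, we compare the best score with selectors chosen separately for each of finitely many targets, allowing each target to be relaxed by a factor $1+\varepsilon$. Over arbitrary shift families, the fraction of worst-case coverage that a privately randomized score can always retain is exactly $\varepsilon$ when $\varepsilon\le(\sqrt5-1)/2$. Retaining all coverage takes a risk factor of exactly $e$, or exactly $4$ for deterministic selectors and scores. These scores are computed from certified selectors without further labels or knowledge of the family. Over covariate-shift families, the fraction is $(1+o(1))\sqrt{6\varepsilon}$ as $\varepsilon\to0$, whereas Chow's rule guarantees only $\varepsilon/(1+\varepsilon)$. For normalized density-ratio shift with a fixed budget $\Gamma>1$, atomless inputs, and deterministic selectors and scores, the fraction is $\Theta(\varepsilon^{1/3})$. This last loss is caused by normalization: under the odds envelope, the fraction stays bounded away from zero.

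## 1 INTRODUCTION

A system that may abstain is usually built in two steps. A confidence score is chosen first, and a threshold is then calibrated to the user's risk target (El-Yaniv & Wiener, 2010; Geifman & El-Yaniv, 2017). The justification is Chow's rule. For a known distribution, thresholding the conditional expected loss maximizes coverage at every target (Chow, 1970; Franc et al., 2023).

Guarantees under shift keep these two steps. Anonymous (2026) computes the exact worst-case risk and coverage of a given score when $1/\Gamma\le dQ/dP\le\Gamma$. The resulting frontier is optimal only among thresholds of that score. This leaves open which score to use, and whether any score comes close to the best selectors.

The difficulty is that worst-case risk is not an average of per-input risks. Let $\Gamma=10$. Suppose that inputs of type A incur loss $1$ with probability $0.01$ and loss $0$ otherwise, while inputs of type B always incur loss $0.2$. If type A is rare, accepting it alone has worst-case risk about $0.50$, so B is safer. If type A makes up 99% of the population, normalization limits the adversary and the same rule has risk $0.11$, so A is safer. The right order depends on the population. As we show, it can also depend on the target within one population.

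Our question is: *how much of the optimal robust risk–coverage frontier can a single score attain?* We allow the score to exceed each risk target by a factor $c=1+\varepsilon$, and we seek the fraction of worst-case coverage that it can always retain. The results hold for any finite number of targets, with constants independent of that number.

- **Arbitrary shift families.** For privately randomized scores, the fraction is exactly $\varepsilon$ when $\varepsilon\le(\sqrt5-1)/2$, and it equals one exactly when $c\ge e$. For deterministic selectors and scores, full coverage takes exactly $c=4$ (Theorem 1). The constructions preserve finite-sample certificates (Corollary 1).
- **Covariate shift.** For privately randomized scores, the fraction is asymptotic to $\sqrt{6\varepsilon}$ (Theorem 2). Chow's rule guarantees exactly $\varepsilon/(1+\varepsilon)$ (Proposition 1). With 10% slack, our score retains half of the coverage, while Chow's rule may retain only one eleventh.
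- **Normalized density-ratio shift.** For fixed $\Gamma>1$, atomless inputs, and deterministic selectors and scores, the fraction is $\Theta(\varepsilon^{1/3})$ (Theorem 3). In the same model, a score that ignores the population must inflate risk by $\Omega(\Gamma)$ to retain a constant fraction (Proposition 4).

## 2 Related Work

**Selective prediction and risk control.** Franc et al. (2023) show that the conditional risk is an optimal score in the standard formulations without shift. SelectiveNet instead trains a selector for a prescribed operating point (Geifman & El-Yaniv, 2019). Learn then Test certifies any finite collection of selectors (Angelopoulos et al., 2025). Theorem 1 turns such a collection into one score.

**Distribution shift.** Bai & Jin (2026) and Liu et al. (2026) study selective-risk guarantees under covariate shift, and Heng & Soh (2026) construct likelihood-ratio scores for that setting. Our starting point is Anonymous (2026), whose shift model, coverage formula, and three-cell extremal reweighting are used in Section 6. We also use the standard dual form of tail expectations (Rockafellar & Uryasev, 2000) and the link between expectiles and bounded weight ratios (Newey & Powell, 1987; Bellini et al., 2014). To our knowledge, the gap between the best score and the unrestricted robust frontier has not been quantified before.

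**Nested solutions.** Incremental approximation asks for nested solutions that compete with separately optimized ones (Lin et al., 2010). The constants $4$ and $e$, and the doubling strategy, come from online bidding (Chrobak et al., 2008). The full-coverage parts of Theorem 1 are reductions to and from that problem, and we include the bidding arguments for completeness. The small-slack rates need different constructions.

## 3 Problem and Scope

Let $X$ be an input and $\ell\in[0,1]$ the loss of a fixed predictor. A *shift family* $\mathcal Q$ is any nonempty set of laws of $(X,\ell)$. A *selector* is a measurable acceptance probability $a(X)\in[0,1]$. It is *deterministic* if it takes values in $\{0,1\}$. Its worst-case coverage and risk are

$$C(a)=\inf_{Q\in\mathcal Q}\mathbb E_Qa,\qquad R(a)=\sup_{Q\in\mathcal Q:\ \mathbb E_Qa>0}\frac{\mathbb E_Q[a\ell]}{\mathbb E_Qa},\tag{1}$$

with $\sup\emptyset=0$. Thus $R(a)\le r$ if and only if $\mathbb E_Q[a(\ell-r)]\le0$ for all $Q\in\mathcal Q$.

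A *privately randomized score* is a function $s(X,U)$, where $U$ is uniform on $(0,1)$ and independent of $(X,\ell)$ under every $Q$. A threshold $\tau$ induces the selector $x\mapsto\mathbb P\{s(x,U)\ge\tau\}$. These selectors are pointwise ordered. Conversely, every chain $b_1\le\dots\le b_n$ is induced by $s=\#\{i:U\le b_i(X)\}$. Deterministic scores $s(X)$ correspond in the same way to chains of deterministic selectors.

**Definition 1** (Menus and matching)**.** A *menu* is a finite list $(a_i,r_i,F_i)_{i\le n}$ with $0<r_1<\dots<r_n$, $0<F_1\le\dots\le F_n$, $R(a_i)\le r_i$, and $C(a_i)\ge F_i$. It is deterministic if every $a_i$ is. For $c\ge1$ and $\rho\in[0,1]$, a score *$(c,\rho)$-matches* the menu if, for each $i$, one of its threshold selectors $b_i$ satisfies

$$R(b_i)\le c\,r_i,\qquad C(b_i)\ge\rho F_i.\tag{2}$$

The ordering of a menu only removes dominated entries. We may also assume $b_1\le\dots\le b_n$ in Equation (2). Indeed, $\max_{j\le i}b_j$ is one of $b_1,\dots,b_i$, so it satisfies the same bounds.

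Taking nearly optimal selectors as the menu compares a score with the unrestricted frontier $\sup\{C(a):R(a)\le\alpha\}$. A fine geometric grid covers all targets above any positive floor, with arbitrarily small extra slack. Conversely, a score that fails to match a menu also fails to match the frontier.

## 4 Arbitrary Shift Families

Let $\rho_{\rm all}(c)$ be the supremum of the $\rho\in[0,1]$ such that every menu, for every shift family, is $(c,\rho)$-matched by a privately randomized score.

**Theorem 1** (The price of one score)**.** *Let $c>1$.*

1. *$\min\{1,\ln c\}\le\rho_{\rm all}(c)\le c-1$.*
2. *If $c\le(1+\sqrt5)/2$, then $\rho_{\rm all}(c)=c-1$.*
3. *$\rho_{\rm all}(c)=1$ if and only if $c\ge e$.*
4. *Every deterministic menu, for every family, is $(c,1)$-matched by a deterministic score if and only if $c\ge4$.*

*The guarantees are attained by scores computed from the menu alone. The impossibility statements hold already for binary loss, finitely many inputs, and finite families.*

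The randomized constructions rest on a rule for adding selectors and truncating the sum. Truncation can remove mass from safe inputs that several selectors share. A single budget constraint controls this effect.

**Lemma 1** (Merging)**.** *Let $\beta>0$ and $u_1,\dots,u_n\ge0$ satisfy $\sum_ju_jr_j\le\beta$, with $u_j=0$ whenever $r_j>\beta$. Put $b=\min\{1,\sum_ju_ja_j\}$. Then $R(b)\le\beta$. Moreover, $C(b)\ge\sum_j\nu_jF_j$ whenever $0\le\nu\le u$ and $\sum_j\nu_j\le1$.*

*Proof.* The function $\sum_ju_jr_ja_j$ is at most $\beta$ and at most $\beta\sum_ju_ja_j$. It is therefore at most $\beta b$. For every $Q$,

$$\mathbb E_Q[b\ell]\le\sum_ju_j\mathbb E_Q[a_j\ell]\le\mathbb E_Q\sum_ju_jr_ja_j\le\beta\,\mathbb E_Qb.$$

The coverage bound follows from $b\ge\sum_j\nu_ja_j$. □

A unit of weight on entry $j$ thus has *cost* $r_j$ and *value* $F_j$. To obtain a chain, we only add weight. At most one unit of weight is counted toward coverage at any time.

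---

**Algorithm 1** Merging a menu, for $1<c\le(1+\sqrt5)/2$

Start with $u=0$ and an empty queue of capacity one. For $i=1,\dots,n$:

1. Choose $j(i)$ to maximize $F_j/r_j$ subject to $r_i\le r_j\le cr_i$.
2. While the total value in the queue is below $(c-1)F_i$, continuously add weight on $j(i)$ to both $u$ and the queue. When the queue is full, remove its oldest weight at the same rate. Never remove weight from $u$.
3. Set $b_i=\min\{1,\sum_ju_ja_j\}$.

Return $s(X,U)=\#\{i:U\le b_i(X)\}$.

---

*Proof idea for Theorem 1.* While the target moves from $r_k/c$ to $r_k$, Algorithm 1 spends at most $(c-1)r_k$. These costs sum geometrically to $cr_k$, which is the budget allowed by Lemma 1. Spreading weight with density $dr/r$ gives the bound $\ln c$. For the converse, we build a finite family under which the conditions of Lemma 1 are also necessary. The proofs are in Sections A.1 and A.2.

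**Corollary 1** (Certificates survive merging)**.** *Suppose a calibration procedure returns a list that is a menu for $\mathcal Q$ with probability at least $1-\delta$. With the same probability, the guarantees of Theorem 1 hold for all entries simultaneously, under the stated conditions on $c$ and the menu. No further data are needed.*

This is immediate, because the constructions use only the list. In particular, the target may be chosen after calibration.

## 5 Covariate Shift

Call $\mathcal Q$ a *covariate-shift family* if all its members share the conditional law of $\ell$ given $X$. Write $\eta(x)=\mathbb E[\ell\mid X=x]$. Define $\rho_{\rm cov}(c)$ in the same way as $\rho_{\rm all}(c)$, but over these families. The natural candidate is Chow's score $-\eta$.

**Proposition 1** (Chow's rule)**.** *Let $c>1$. Under every covariate-shift family, Chow's score $(c,1-1/c)$-matches every menu. No larger fraction can be guaranteed, however ties are broken.*

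The best score does much better. For $\rho\in(0,1)$ and $t\in(0,1]$, define

$$h_\rho(t)=\Big(\sqrt{\rho t}-\sqrt{(1-\rho)(1-t)}\Big)_+^2.\tag{3}$$

**Theorem 2** (Square-root law)**.** *Let $c>1$ and $\rho\in(0,1)$. Consider the property that every menu, for every covariate-shift family, is $(c,\rho)$-matched by a privately randomized score. It holds if $\sum_{m\ge0}h_\rho(c^{-m})\le1$. It fails, already for binary loss and finite families, if $\sum_{m\ge1}h_\rho(c^{-m})>1$. Consequently,*

$$\rho_{\rm cov}(1+\varepsilon)=(1+o(1))\sqrt{6\varepsilon}\qquad(\varepsilon\to0).\tag{4}$$

*Proof idea.* A selector $a$ with risk at most $r$ is replaced by the tapered selector $a\,(1-(1-\rho)\eta/r)_+$. This keeps a fraction $\rho$ of its coverage under every $Q$. At a later target $\beta$, we accept all inputs with $\eta\le\beta$, which creates a risk surplus. The old tapered selector uses at most a fraction $h_\rho(r/\beta)$ of that surplus. See Section A.3.

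For $c=1.1$ and $\rho=1/2$, the sufficient sum is about $0.955$. This gives the comparison in the introduction.

## 6 Normalized Density-Ratio Shift

Fix $\Gamma>1$ and a source law $P$, and let

$$\mathcal Q_\Gamma(P)=\{Q:\ dQ=w\,dP,\ \ 1/\Gamma\le w\le\Gamma,\ \ \mathbb E_Pw=1\}.$$

Following Anonymous (2026), any auxiliary randomness is part of $X$ and may be reweighted. Accordingly, in this section $X$ is atomless under $P$, and menus and scores are deterministic. A selector with source coverage $p$ has $C(a)=L_\Gamma(p):=\max\{p/\Gamma,\,1-\Gamma(1-p)\}$ (Anonymous, 2026, Proposition 2). Define

$$\varphi(y)=\max\{\Gamma y,\,y/\Gamma\},\qquad g_z(x)=\mathbb E_P[\varphi(\ell-z)\mid X=x].\tag{5}$$

**Proposition 2** (Optimal selectors)**.** *For every deterministic $a$ with source coverage $p>0$, there is a $z\in[0,1]$ such that accepting the mass $p$ of inputs with smallest $g_z$ gives the same worst-case coverage and no larger worst-case risk. For binary loss, Chow's score with suitable tie-breaking therefore $(1,1)$-matches every menu.*

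For other losses, the order induced by $g_z$ changes with $z$. One compromise is the *conditional expectile* $v(x)$, defined as the root of $z\mapsto g_z(x)$. It works well under the odds envelope. That envelope corresponds to the larger family of all $Q$ with $dQ\propto w\,dP$ and $1/\Gamma\le w\le\Gamma$.

**Proposition 3** (Without normalization)**.** *For the odds family, the score $-v$ with suitable tie-breaking $(1,\Gamma^{-4})$-matches every deterministic menu.*

Normalization changes the answer. Let $\rho_\Gamma(c)$ be the supremum of the $\rho$ such that, for every $P$ as above, every deterministic menu for $\mathcal Q_\Gamma(P)$ is $(c,\rho)$-matched by a deterministic score.

**Theorem 3** (Cube-root law)**.** *For every $\Gamma>1$, there are positive constants $k_\Gamma$, $K_\Gamma$, and $\varepsilon_\Gamma$ such that*

$$k_\Gamma\,\varepsilon^{1/3}\le\rho_\Gamma(1+\varepsilon)\le K_\Gamma\,\varepsilon^{1/3}\qquad(0<\varepsilon\le\varepsilon_\Gamma).\tag{6}$$

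*The upper bound holds already with three loss values and two targets.*

*Proof idea.* A large selector can owe its feasibility to normalization, so it cannot be thinned. A small selector can consist mostly of a mass $\theta$ of inputs with excess loss of order $\theta$, offset by a safe mass of order $\theta^2$. Nesting the two adds risk of order $\theta^3$. Giving up either the large selector or the slightly unsafe inputs leaves a coverage fraction of order $\theta$. These costs balance at $\theta=\varepsilon^{1/3}$. The rate is attained by following the expectile order and making at most one jump to a large selector. See Sections A.4 and A.5.

Finally, a good score must depend on the population. Call a scoring rule *pointwise* if it has the form $\psi(K_X,V)$. Here $K_X$ is the conditional law of the loss under $P$, the tie-breaker $V$ is an independent uniform variable appended to $X$, and $\psi$ may depend on $\Gamma$ but not on $P$. Conditional means, variances, quantiles, and expectiles are all pointwise.

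**Proposition 4** (Pointwise scores)**.** *Let $\rho>0$. If a pointwise rule $(c,\rho)$-matches every one-entry deterministic menu for every $\mathcal Q_\Gamma(P)$, then $c>\rho\Gamma/64$.*

By comparison, Theorem 1 gives $c=4$ and $\rho=1$ for every $\Gamma$.

## 7 Discussion and Conclusion

Thresholding one score is optimal up to a universal factor in risk under every shift family, provided that the score may depend on the problem. When little extra risk is tolerated, the structure of the family matters. The retained coverage scales as $\varepsilon$, $\varepsilon^{1/2}$, or $\varepsilon^{1/3}$ in the three settings studied here. Thus, for graded losses, a score-restricted frontier under density-ratio shift can be an arbitrarily small fraction of the unrestricted one at some target, whichever deterministic score is used.

**Limitations.** We only bound $\rho_{\rm all}(c)$ for $(1+\sqrt5)/2<c<e$, and we do not optimize the dependence on $\Gamma$ in Theorem 3. The impossibility results are worst-case, and some use widely separated coverage levels. The scores in Theorems 2 and 3 use the true conditional loss law, whose estimation we do not analyze. Each score serves one declared family. Finally, the cube-root loss concerns deterministic scores, including those whose randomness can be reweighted. A private coin removes it for deterministic menus (Section A.5).

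## A Deferred Proofs

### A.1 Constructions for Theorem 1

**The fraction $\min\{1,\ln c\}$.** Put $r_{n+1}=\infty$ and

$$u^{(i)}_j=\int_{[r_j,r_{j+1})\cap(0,cr_i]}\frac{dr}{r}.$$

These weights are nondecreasing in $i$ and vanish when $r_j>cr_i$. The product $r_ju_j^{(i)}$ is at most the length of the integration range, so $\sum_jr_ju^{(i)}_j\le cr_i$. Also $\sum_{j\ge i}u_j^{(i)}=\ln c$. Apply Lemma 1 with $\beta=cr_i$, taking $\nu$ of total weight $\min\{1,\ln c\}$ on the indices $j\ge i$. The resulting selectors form a chain and satisfy Equation (2).

**The fraction $c-1$.** Put $\rho=c-1$. The assumption $c\le(1+\sqrt5)/2$ says that $\rho c\le1$. Step $i$ of Algorithm 1 terminates, because after one unit of added weight the queue would have value $F_{j(i)}\ge F_i$.

Fix $k$ and consider the consecutive steps $W_k=\{i\le k:r_i\ge r_k/c\}$. We claim that the total cost added in these steps is at most $\rho r_k$. At each $i\in W_k$, index $k$ is eligible in line 1. Hence

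$$r_{j(i)}\ge r_k/c,\qquad F_{j(i)}/r_{j(i)}\ge F_k/r_k.$$

Suppose that the cost added since the start of $W_k$ reaches $\rho r_k$. By the first inequality, the corresponding weight is at most $\rho c\le1$, so all of it is still in the queue. By the second, its value is at least $\rho F_k$. No more weight is then added through step $k$. This proves the claim.

Remove $W_k$ from $\{1,\dots,k\}$ and repeat with the largest remaining index, whose target is below $r_k/c$. The total cost through step $k$ is at most

$$\rho r_k(1+c^{-1}+c^{-2}+\cdots)=cr_k.$$

Every index used so far has $r_j\le cr_k$. Lemma 1, with $\nu$ equal to the contents of the queue, gives Equation (2). The selectors form a chain because $u$ never decreases.

**The deterministic factor $4$.** For an integer $k$, let $a^{(k)}$ be the last menu selector with $r_j\le2^k$, or zero if there is none. Put $b^{(k)}=\max_{l\le k}a^{(l)}$. For every $Q$,

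$$\mathbb E_Q[b^{(k)}\ell]\le\sum_{l\le k}2^l\,\mathbb E_Qa^{(l)}\le2^{k+1}\mathbb E_Qb^{(k)}.$$

If $2^{k-1}<r_i\le2^k$, then $R(b^{(k)})\le4r_i$ and $C(b^{(k)})\ge F_i$. □

### A.2 Impossibility statements in Theorem 1

**Lemma 2** (Converse to merging)**.** *Fix $0<t_1<\dots<t_n$ and $0=f_0<f_1\le\dots\le f_n$. If $\rho\le\rho_{\rm all}(c)$, there are $u^{(1)}\le\dots\le u^{(n)}$ in $[0,1]^n$ such that, for every $i$,*

$$u_j^{(i)}=0\ \text{ if }t_j>ct_i,\qquad\sum_jt_ju_j^{(i)}\le ct_i,\tag{7}$$

$$f_k+\sum_ju^{(i)}_j(f_j-f_k)_+\ge\rho f_i\qquad(0\le k\le n).\tag{8}$$

*If deterministic scores $(c,\rho)$-match all deterministic menus, the vectors can be taken in $\{0,1\}^n$.*

*Proof.* The constraints are closed and the vectors range over a compact set. It therefore suffices to treat a $\rho$ for which matching is always possible.

Take inputs $\{0,1,\dots,n,*\}$, binary loss, and a small $\zeta>0$. The family consists of the following laws.

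- $Q^0$ has mass proportional to $1$ at input $0$, with loss $0$. It has mass proportional to $\zeta t_j$ at each input $j\ge1$, with loss $1$.
- For $1\le j\le n$, $Q^j$ has mass $\zeta f_n$ at $0$, with loss $0$. Its remaining mass is at $j$, with error probability $\zeta t_j$.
- For $0\le k\le n$, $\tilde Q^k$ has mass $\zeta f_k$ at $0$ and mass $\zeta(f_j-f_k)_+$ at each $j\ge1$, all with loss $0$. Its remaining mass is at $*$, with loss $1$.

Let $a_i$ accept $\{0,i\}$. For small $\zeta$, it has risk at most $\zeta t_i$ and coverage at least $\zeta f_i$ under each of these laws. Let $b_1\le\dots\le b_n$ match this menu, and put $\beta_i=c\zeta t_i$.

The risk constraints under $Q^j$ and $Q^0$ give

$$(1-\zeta f_n)(t_j-ct_i)\,b_i(j)\le\zeta f_nct_i,\qquad(1-\beta_i)\sum_{j\ge1}t_jb_i(j)\le ct_i.$$

Under $\tilde Q^k$, input $*$ supplies at most a fraction $\beta_i$ of the accepted mass. Hence

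$$f_k+\sum_{j\ge1}b_i(j)(f_j-f_k)_+\ge(1-\beta_i)\rho f_i.$$

Let $\zeta\to0$ along a subsequence on which all $b_i(j)$ converge, and call the limits $u_j^{(i)}$. They satisfy Equations (7) and (8). Limits of $\{0,1\}$-valued sequences are again in $\{0,1\}$. □

**The bound $c-1$.** Take $t_j=\kappa^j$ with $\kappa>c$, and $f_j=M^j$ for $j\ge1$ with $M>1$. By Equation (7), $u^{(i)}_j=0$ for $j>i$. Equation (8) with $k=0$ then gives $u_i^{(i)}\ge\rho-1/(M-1)$. Since $u^{(n)}_i\ge u^{(i)}_i$,

$$\Big(\rho-\frac1{M-1}\Big)\sum_{i=1}^n\kappa^{i-n}\le c.$$

Letting $M,n\to\infty$ and $\kappa\downarrow c$ yields $\rho\le c-1$.

**Full coverage.** For the two remaining statements, take $\rho=1$ and $f_j=1-M^{-j}$. Equation (8) with $k=i-1$ gives

$$\sum_{j\ge i}u_j^{(i)}\ge1-1/M.\tag{9}$$

Together with Equation (7), these are the constraints of online bidding.

**Necessity of $e$.** Let $t_j=e^{\lambda j}$ with $\lambda>0$. Put $x_{kj}=u_j^{(k)}-u_j^{(k-1)}\ge0$, where $u^{(0)}=0$. For $N<n$, let

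$$Z=\sum_{k\le n-N}\sum_jx_{kj}\,e^{\lambda(j-k)}.$$

Sum Equation (9) over $i\le n-N$. Only increments with $k\le n-N$ appear, and $x_{kj}$ is counted at most $(j-k+1)_+$ times. Since $y_+\le e^{y-1}$,

$$(1-1/M)(n-N)\le e^{\lambda-1}Z/\lambda.$$

Next divide the budget constraint in Equation (7) by $t_i$ and sum over $i\le n$. This gives

$$cn\ge\sum_{k,j}x_{kj}\,e^{\lambda(j-k)}\sum_{i=k}^ne^{-\lambda(i-k)}\ge(1-e^{-\lambda N})Z/\lambda.$$

Therefore $c\ge(1-1/M)(1-N/n)(1-e^{-\lambda N})e^{1-\lambda}$. Let $M,n\to\infty$, then $N\to\infty$, and then $\lambda\to0$. We obtain $c\ge e$.

**Necessity of $4$.** Suppose that $c<4$ suffices for deterministic scores. Take $t_j=\kappa^j$ with $\kappa>1$ and $c\kappa<4$. Set $i_1=1$. Let $m_k$ be the largest index in the support of $u^{(i_k)}$, and set $i_{k+1}=m_k+1$ as long as this is at most $n$. Equations (7) and (9) give $i_k\le m_k\le i_k+\log_\kappa c$. The number of rounds therefore tends to infinity with $n$.

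Put $S_k=\sum_jt_ju_j^{(i_k)}$ and $S_0=0$. Index $m_k$ is new in round $k$, so

$$S_{k+1}\le c\kappa\,t_{m_k}\le c\kappa(S_k-S_{k-1}).$$

The ratios $y_k=S_{k+1}/S_k$ are at least one. They satisfy $y_1\le c\kappa$ and

$$y_k\le c\kappa(1-1/y_{k-1})\le(c\kappa/4)\,y_{k-1}.$$

They thus decay geometrically, which is impossible for large $n$. This completes the proof of Theorem 1. □

### A.3 Covariate shift

We first show that

$$h_\rho(t)=\sup_{d>0}\frac{(\rho-(1-\rho)d)_+\,((1+d)t-1)_+}{d}.\tag{10}$$

Both factors are positive exactly when $(1-t)/t<d<\rho/(1-\rho)$. This interval is nonempty exactly when $t>1-\rho$, and otherwise both sides vanish. On the interval, the ratio equals

$$\rho t+(1-\rho)(1-t)-(1-\rho)td-\rho(1-t)/d.$$

It is maximized at the geometric mean of the endpoints, or as $d\downarrow0$ if $t=1$. Substitution gives Equation (3).

**Sufficiency in Theorem 2.** For an integer $k$, let $\beta_k=c^k$. Let $a^{(k)}$ be the last menu selector with $r_j\le\beta_k$, or zero if there is none. Define

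$$\tilde a^{(k)}=a^{(k)}\Big(1-(1-\rho)\frac{\eta}{\beta_k}\Big)_+,\qquad b^{(k)}=\max\Big\{\mathbb I\{\eta\le\beta_k\},\ \max_{l\le k}\tilde a^{(l)}\Big\}.$$

The $b^{(k)}$ form a chain. Fix $Q$. Since $\mathbb E_Q[a^{(k)}\eta]\le\beta_k\mathbb E_Qa^{(k)}$, we have $\mathbb E_Qb^{(k)}\ge\mathbb E_Q\tilde a^{(k)}\ge\rho\,\mathbb E_Qa^{(k)}$.

To bound the risk, put $\sigma=\mathbb E_Q(\beta_k-\eta)_+$. Fix $l\le k$ and let $t=\beta_l/\beta_k$. Equation (10) with $d=\eta/\beta_l-1$ gives the pointwise bound

$$\tilde a^{(l)}(\eta-\beta_k)_+\le\frac{h_\rho(t)}t\,a^{(l)}(\eta-\beta_l)_+.$$

The risk constraint on $a^{(l)}$ gives

$$\mathbb E_Q[a^{(l)}(\eta-\beta_l)_+]\le\mathbb E_Q(\beta_l-\eta)_+\le t\sigma.$$

Since $b^{(k)}=1$ on $\{\eta\le\beta_k\}$, it follows that

$$\mathbb E_Q[b^{(k)}(\eta-\beta_k)]\le-\sigma+\sigma\sum_{m\ge0}h_\rho(c^{-m})\le0.$$

Thus $b^{(k)}$ satisfies Equation (2) for every entry with $\beta_{k-1}<r_i\le\beta_k$.

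**A hard family.** Fix $n\ge1$, $\kappa>c$, and $d_1,\dots,d_n>0$. Put $t_j=\kappa^{j-n}/c$ for $1\le j\le n+1$. Choose $0<f_1<\dots<f_n$ with $f_{j-1}\le f_jd_j/(1+d_j)$. For small $\zeta>0$, take binary loss and inputs $0$, $*$, $x_j$, $y_j$ for $j\le n$, with

$$\eta(0)=0,\qquad\eta(*)=1,\qquad\eta(x_j)=\zeta(1+d_j)t_j,\qquad\eta(y_j)=\zeta t_{j+1}.$$

The family has the following input marginals.

- $Q^0$ has masses proportional to $1$ at $0$ and to $1/d_j$ at each $x_j$.
- For $1\le j\le n$, $Q^j$ has mass $\zeta f_n$ at $0$ and the rest at $y_j$.
- For $1\le j\le n$, $\tilde Q^j$ has mass $\zeta f_jd_j/(1+d_j)$ at $0$, mass $\zeta f_j/(1+d_j)$ at $x_j$, mass $\zeta f_n$ at $y_j$, and the rest at $*$.

Let $a_i$ accept $\{0,x_i,y_1,\dots,y_{i-1}\}$. Its risk is exactly $\zeta t_i$ under $Q^0$ and $\tilde Q^i$. Under the other laws, every input of positive mass that it accepts has $\eta\le\zeta t_i$. Its coverage under $\tilde Q^j$ is at least $\zeta f_{j-1}$, $\zeta f_j$, or $\zeta f_n$ according as $i<j$, $i=j$, or $i>j$. Under the remaining laws, its coverage is at least $\zeta f_n$. Hence $(a_i,\zeta t_i,\zeta f_i)_{i\le n}$ is a menu.

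Suppose that $b_1\le\dots\le b_n$ is a $(c,\rho)$-match, and let $\zeta\to0$. Since $t_{j+1}>ct_j$, the risk constraint under $Q^j$ forces $b_j(y_j)=O(\zeta)$. Under $\tilde Q^j$, input $*$ supplies at most a fraction $c\zeta t_j$ of the mass accepted by $b_j$. The coverage constraint under that law therefore gives

$$\frac{d_j+b_j(x_j)}{1+d_j}\ge\rho-O(\zeta).\tag{11}$$

**Necessity in Theorem 2.** Let $n$ be the number of $m\ge1$ with $c^{-m}>1-\rho$. If $n=0$, there is nothing to prove. Otherwise take $\kappa$ close enough to $c$ that $t_1>1-\rho$. Let $d_j$ attain the supremum in Equation (10) at $t_j<1$. In particular, $(1+d_j)t_j>1$.

The risk bound for $b_n$ is $c\zeta t_n=\zeta$. Under $Q^0$, it implies

$$\sum_jb_n(x_j)\,\frac{(1+d_j)t_j-1}{d_j}\le1.$$

By Equation (11), $b_n(x_j)\ge b_j(x_j)\ge\rho-(1-\rho)d_j-O(\zeta)$. Letting $\zeta\to0$ gives $\sum_jh_\rho(t_j)\le1$. Letting $\kappa\downarrow c$ then gives $\sum_{m\ge1}h_\rho(c^{-m})\le1$.

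**Asymptotics.** Let $I(\rho)=\int_0^1h_\rho(t)\,dt/t$. The function $h_\rho$ is nondecreasing, so $I(\rho)/\ln c$ lies between the two sums in Theorem 2. These sums differ by $h_\rho(1)=\rho$. Thus $I(\rho)\le(1-\rho)\ln c$ is sufficient, and $I(\rho)\le(1+\rho)\ln c$ is necessary. Since $I$ is positive and nondecreasing, the latter condition forces $\rho\to0$ as $c\to1$. Substituting $t=1-\rho y$ gives

$$\frac{I(\rho)}{\rho^2}=\int_0^1\frac{\big(\sqrt{1-\rho y}-\sqrt{(1-\rho)y}\big)^2}{1-\rho y}\,dy\ \longrightarrow\ \int_0^1(1-\sqrt y)^2dy=\frac16.$$

Equation (4) follows. □

*Proof of Proposition 1.* The selector $\mathbb I\{\eta\le cr_i\}$ has risk at most $cr_i$. It dominates $a_i(1-\eta/(cr_i))$, so its coverage is at least $(1-1/c)F_i$.

For the converse, use the hard family with $n=1$ and $c<\kappa<1+d_1$. Then $\eta(y_1)<\eta(x_1)$. A Chow threshold with $b_1(y_1)<1$ must have $b_1(x_1)=0$. Equation (11) gives $\rho\le d_1/(1+d_1)$. Let $d_1\downarrow c-1$. □

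### A.4 Optimal selectors and the expectile order

Expectations without a subscript are now taken under $P$. For every $Q\in\mathcal Q_\Gamma(P)$ and every selector $b$,

$$\mathbb E_Q[b(\ell-r)]\le\mathbb E[b\,g_r].\tag{12}$$

The right side is the supremum of $\mathbb E[wb(\ell-r)]$ over all $w$ with values in $[1/\Gamma,\Gamma]$. Hence $\mathbb E[bg_r]\le0$ is equivalent to $R(b)\le r$ for the odds family, and it is sufficient for $\mathcal Q_\Gamma(P)$.

It is also necessary for $\mathcal Q_\Gamma(P)$ when $b$ is deterministic with source coverage $p\le1/(\Gamma+1)$. Indeed, any admissible weights on the accepted set leave a mass in $[1-\Gamma p,\,1-p/\Gamma]$. This interval lies inside $[(1-p)/\Gamma,\,\Gamma(1-p)]$, so the rejected set can carry that mass.

*Proof of Proposition 2.* For bounded $H$ and any real $t$,

$$\mathbb E_QH=t+\mathbb E[w(H-t)]\le t+\mathbb E\varphi(H-t).$$

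Let $t$ be a $\Gamma/(\Gamma+1)$-quantile of $H$. Equality is then attained by taking $w=\Gamma$ above $t$, $w=1/\Gamma$ below $t$, and the normalizing weight at $t$. Apply this to $H=a(\ell-\alpha)$, where $\alpha=R(a)$. For some $t\in[-\alpha,1-\alpha]$,

$$t+(1-p)\varphi(-t)+\mathbb E[a\,g_{\alpha+t}]\le0.$$

Replacing $a$ by the mass $p$ of inputs with smallest $g_{\alpha+t}$ preserves this inequality. The new selector therefore has risk at most $\alpha$, and its coverage is still $L_\Gamma(p)$. For binary loss, $g_z=\Gamma(1-z)\eta-z(1-\eta)/\Gamma$, which is strictly increasing in the source error probability $\eta$. □

The map $z\mapsto g_z(x)$ decreases with slopes between $-\Gamma$ and $-1/\Gamma$. Its root $v(x)$ is therefore unique. For $r\ge0$,

$$(v-r)_+/\Gamma\le(g_r)_+\le\Gamma(v-r)_+,\qquad g_r\ge-r/\Gamma.\tag{13}$$

Let $B_t$ be the indicator of a set of source mass $t$ on which $v$ is smallest. Since $X$ is atomless, the finitely many such sets used below can be chosen nested.

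**Lemma 3** (Expectile prefixes)**.** *Let $a$ be deterministic with source coverage $p$ and $\mathbb E[ag_r]\le0$. For $0<\theta\le\Gamma^{-2}$,*

$$\mathbb E[B_{\theta p}\,g_r]\le0,\qquad\mathbb E[B_{\theta p}(g_r)_+]\le\Gamma r\theta^2p.$$

*Proof.* Both claims are immediate if $B_{\theta p}$ accepts only inputs with $v\le r$. Otherwise it accepts all such inputs. Equation (13) then gives $\sigma:=\mathbb E(-g_r)_+\le r\theta p/\Gamma$.

The average of $(v-r)_+$ over the inputs accepted by $B_{\theta p}$ is at most its average over those accepted by $a$. Therefore

$$\mathbb E[B_{\theta p}(g_r)_+]\le\Gamma\theta\,\mathbb E[a(v-r)_+]\le\Gamma^2\theta\,\mathbb E[a(g_r)_+]\le\Gamma^2\theta\sigma.$$

This proves the second claim. It also gives $\mathbb E[B_{\theta p}g_r]\le(\Gamma^2\theta-1)\sigma\le0$. □

*Proof of Proposition 3.* Let $p_i=\mathbb Ea_i\ge F_i$. By Lemma 3, $B_{p_i/\Gamma^2}$ has risk at most $r_i$. Every density ratio in the odds family is at least $\Gamma^{-2}$, so its coverage is at least $\Gamma^{-4}F_i$. □

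### A.5 The cube-root law

**Construction.** Put $\theta=(\varepsilon/(\Gamma^2(\Gamma+1)))^{1/3}$. Assume that $\varepsilon$ is small enough for $\theta\le\min\{\Gamma^{-2},1/(\Gamma+1)\}$. Let $p_i=\mathbb Ea_i\ge F_i$. We construct nested selectors $b_i$ with risk at most $(1+\varepsilon)r_i$ and source coverage at least $\theta p_i/\Gamma^2$. This proves $\rho_\Gamma(1+\varepsilon)\ge\theta/\Gamma^3$.

Lemma 3 applies to every entry with $p_i\le1/(\Gamma+1)$. If all entries are of this kind, take $b_i=B_{p_i/\Gamma^2}$. Otherwise, let $m$ be the first index with $p_m>1/(\Gamma+1)$. If $m=1$, take $b_i=a_1$ for all $i$. In the remaining case, let $j<m$ maximize $p_j$.

If $p_j\ge\theta$, take $b_i=B_{p_i/\Gamma^2}$ for $i<m$ and $b_i=b_j$ for $i\ge m$. Lemma 3 gives the risk bounds, and the coverage bounds are immediate.

If $p_j<\theta$, take $b_i=B_{\theta p_i}$ for $i<m$, and $b_i=b:=\max\{B_{\theta p_j},a_m\}$ for $i\ge m$. Only the risk of $b$ remains to be checked. Let $\beta=(1+\varepsilon)r_m$. Equation (12), the inequality $g_\beta\le g_{r_j}$, and Lemma 3 give, for every $Q$,

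$$\begin{aligned}\mathbb E_Q[b(\ell-\beta)]&=\mathbb E_Q[a_m(\ell-\beta)]+\mathbb E_Q[(b-a_m)(\ell-\beta)]\\&\le-\varepsilon r_m\,\mathbb E_Qa_m+\mathbb E[B_{\theta p_j}(g_{r_j})_+]\\&\le-\frac{\varepsilon r_m}{\Gamma(\Gamma+1)}+\Gamma r_m\theta^3=0.\end{aligned}$$

This proves the lower bound in Equation (6).

With a private coin, one can instead use $\frac12B_{p_i/\Gamma^2}$ for $i<m$ and $\frac12(B_{p_j/\Gamma^2}+a_m)$ for $i\ge m$. The risk constraints are then linear in the selector, so this chain $(1,1/(4\Gamma^3))$-matches the menu.

**Impossibility.** Now put $\theta=\varepsilon^{1/3}$, with $\varepsilon$ small. Constants in $O(\cdot)$ depend only on $\Gamma$. The input consists of a type and an independent uniform variable. There are three types:

| Type | Source mass | Loss |
|---|---|---|
| G | $m_G=8\Gamma^2\theta^2$ | $0$ |
| B | $\theta$ | $\frac12+\theta$ |
| A | $m_A=1-m_G-\theta$ | Bernoulli$(q)$, where $q=(1-\Gamma\theta)/(2\Gamma m_A)$ |

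Note that $q\to1/(2\Gamma)<1/(\Gamma+1)$. Suppose that a deterministic selector $b$ accepts source masses $x_G,x_B,x_A$ of the three types. Its accepted mass with positive loss is $y=qx_A+x_B\le1/(\Gamma+1)$. Its accepted mass with zero loss is $z=x_G+(1-q)x_A$.

One reweighting gives these two cells the extreme masses $\Gamma y$ and $L_\Gamma(z)$, as in Anonymous (2026). If $z\le\Gamma/(\Gamma+1)$, use weights $\Gamma$ and $1/\Gamma$ on them. The leftover mass lies between $(1-y-z)/\Gamma$ and $\Gamma(1-y-z)$, so the rejected cell can carry it. If $z>\Gamma/(\Gamma+1)$, use weight $\Gamma$ everywhere outside the zero-loss accepted cell, and the normalizing weight on that cell.

Consequently, for $0<\beta<\frac12+\theta$, we have $R(b)\le\beta$ if and only if

$$\Gamma\big[qx_A(1-\beta)+x_B(\tfrac12+\theta-\beta)\big]\le\beta L_\Gamma(z).$$

Expanding the two branches of $L_\Gamma$, this holds exactly when at least one of the following holds:

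$$x_A\Big[\Gamma q(1-\beta)-\frac{\beta(1-q)}\Gamma\Big]+\Gamma x_B(\tfrac12+\theta-\beta)\le\frac{\beta x_G}\Gamma,\tag{14}$$

$$\Gamma\big[x_B(\tfrac12+\theta-\beta)+\beta(m_G-x_G)+(\beta-q)(m_A-x_A)\big]\le(\beta-\tfrac12)(1-\Gamma\theta).\tag{15}$$

Let $a_1$ accept G and B. It satisfies Equation (14) at $r_1=\frac12-\theta$ when $\theta\le\frac14$, and its coverage is at least $F_1=\theta/\Gamma$. Let $a_2$ accept G and A. It satisfies Equation (15) at $r_2=\frac12$, and its coverage is at least $F_2=1/(2\Gamma)$.

Suppose that $b_1\le b_2$ is a $(1+\varepsilon,\rho)$-match. Both levels $\beta_i=(1+\varepsilon)r_i$ lie in $(q,\frac12+\theta)$ and tend to $\frac12$. The coefficient of $x_A$ in Equation (14) tends to $(1-1/\Gamma)^2/4>0$. Hence any selector satisfying Equation (14) at either level has $x_A=O(\theta^2)$, and its source coverage is $x_B+O(\theta^2)$.

Since $\beta_1<\frac12$, the selector $b_1$ cannot satisfy Equation (15). It therefore satisfies Equation (14). There are two cases for $b_2$.

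- If $b_2$ satisfies Equation (14), then $\rho F_2\le\mathbb Eb_2=O(\theta)$.
- If $b_2$ satisfies Equation (15), its accepted mass of type B is at most $(\varepsilon/2)/(\theta-\varepsilon/2)\le\theta^2$. The same bound holds for $b_1\le b_2$. Thus $\rho F_1\le\mathbb Eb_1=O(\theta^2)$.

In both cases $\rho=O(\theta)$. This completes the proof of Theorem 3. □

### A.6 Pointwise scores

*Proof of Proposition 4.* Suppose that $c\le\rho\Gamma/64$. Then $\Gamma\ge64/\rho$. Consider four types: A has Bernoulli$(\Gamma^{-2})$ loss, B has loss $1/\Gamma$, G has loss $0$, and J has loss $1$. A threshold $\tau$ accepts fractions $f_A(\tau)$ and $f_B(\tau)$ of the first two types. Both fractions are nonincreasing in $\tau$, and neither depends on $P$.

*First source.* Give A, B, and J masses $1/4$, $1/4$, and $1/2$. Accepting B alone has risk $1/\Gamma$ and coverage $1/(4\Gamma)$. Let $\tau_1$ be a matching threshold, with accepted masses $x_A,x_B,x_J$ and total $p$. Its risk is at most $\beta=c/\Gamma\le\rho/64$.

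The risk under $P$ gives $x_J\le\beta$, so $p\le2/3$. Thus $L_\Gamma(p)=p/\Gamma$, and matching requires $p\ge\rho/4$. Put weight $\Gamma$ on accepted errors of type A and weight $1/\Gamma$ on all other accepted outcomes. The reweighted accepted mass is at most $(x_A+p)/\Gamma\le1/\Gamma$. The normalizing weight on rejected inputs lies in $[1-1/\Gamma,3]$, so it is admissible. The resulting risk is at least $x_A$. Hence $x_A\le\beta$, and

$$f_A(\tau_1)\le\rho/16,\qquad f_B(\tau_1)\ge\rho-8\beta\ge7\rho/8.$$

*Second source.* Give A and B masses $2/\Gamma$ and $1/(2\Gamma)$, and give G the rest. Rejecting only B has coverage at least $1/2$ and risk at most $4/\Gamma^2$. A matching threshold $\tau_2$ has $L_\Gamma(p)\ge\rho/2>1/\Gamma$. This forces $1-p<1/\Gamma$, so $f_A(\tau_2)>1/2$.

Put weight $\Gamma$ on its accepted mass $x_B$ of type B, and a constant normalizing weight elsewhere. That weight lies in $[1/2,1]$. The resulting risk is at least $x_B$. Hence $x_B\le4c/\Gamma^2$, and $f_B(\tau_2)=2\Gamma x_B\le\rho/8$.

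Thus $\tau_1$ accepts strictly more of type B and strictly less of type A than $\tau_2$. Two thresholds of one score cannot do this. □
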